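# Optimal Margins on Parity and a Strict Depth Hierarchy for Infinite Gaussian Networks with Lipschitz Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a multilayer kernel can gain from depth on a classical problem, the parity of inputs in $\{0,1\}^d$. The kernels are those of infinitely wide, fully connected networks with independent Gaussian weights. Each of the $L$ layers may use any 1-Lipschitz activation function of size at most one at the origin, and this function may depend on $d$ and on a random bias. For fixed $L$, we prove that the best margin is $\exp(-\Theta(d^{2/(L+1)}))$, except at $L=2$, where it is $\exp(-\Theta(\sqrt d))$. This order is attained by networks in which all but at most two layers are clipped arc-cosine layers of high degree. By restricting parity to a band of Hamming weights, we also show that every additional layer can improve the margin by more than any polynomial.

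## 1. Introduction

An infinitely wide neural network with Gaussian weights computes a kernel function (Williams, 1998). Cho and Saul (2009, 2011) composed such kernels, hoping to give support vector machines (SVMs) the advantages of deep architectures. A standard example of those advantages is parity, which is exponentially hard for Gaussian kernels (Bengio and LeCun, 2007). Cho and Saul varied the degree, bias and smoothness of their activation functions, and they closed by calling for a full study of composition.

Later theory has been mostly discouraging. On a sphere, deep and shallow ReLU networks have essentially the same approximation properties in the kernel regime (Bietti and Bach, 2021). Moreover, one layer with a well-chosen activation reproduces any deep kernel on a sphere exactly (Simon et al., 2022). An advantage of depth that survives a free choice of activations must therefore come from inputs of different lengths.

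In this paper we measure that advantage for parity on $\{0,1\}^d$. We allow arbitrary Lipschitz activations and normalize the margin by their Lipschitz constants. At every fixed depth, we find the logarithm of the best margin up to a constant factor. The answer resembles the size $\exp(\Theta(d^{1/(L-1)}))$ of the smallest depth-$L$ Boolean circuit for parity (Håstad, 1986).

The exponent has a geometric source. Cho and Saul (2011) showed that the arc-cosine kernel of degree $n\ge1$ has a metric proportional to
$$\delta_{\mu\nu}+2(n-1)\,x_\mu x_\nu/\|\mathbf x\|^2 .$$
Such a layer stretches radial displacements by a factor $\sqrt{2n-1}$ more than angular ones. We show that this gain compounds across layers, at a cost of $e^{O(n)}$ in margin per layer. The harder part is to show that nothing does better. At the same cost, a single layer can gain a factor of order $n$. We prove, however, that there is always a range of input lengths on which *two* consecutive layers gain only this much.

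Most earlier separations concern networks whose weights are chosen or trained. Eldan and Shamir (2016) introduced oscillating radial functions for this purpose, and Safran and Lee (2022) used a random layer to compute the norm of the input. More recently, Safran (2026) proved an exponential hierarchy for the width of ReLU networks, and Ren et al. (2026) separated constant from logarithmic depth using polynomial approximation. For Gaussian weights, Abbe et al. (2024) showed that one ReLU layer has exponentially small alignment with parity on $\{\pm1\}^d$.

From earlier work we borrow the recursions for lengths and correlations (Poole et al., 2016), their Hermite expansions (Daniely et al., 2016), and the orthogonality of parity to polynomials of low degree (Minsky and Papert, 1969). The plan of simplifying successive layers by restricting the input comes from circuit complexity.

Section 2 states the main theorem and bounds the margin from above. Section 3 constructs networks that match the bound. Section 4 treats adjacent depths and tangent kernels, and section 5 discusses what remains open. The longer derivations are in the appendices.

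## 2. Analysis

### 2.1. Multilayer kernels

Let $|\mathbf x|$ be the number of ones in $\mathbf x\in\{0,1\}^d$, and let $\chi(\mathbf x)=(-1)^{|\mathbf x|}$. A network of depth $L$ has activations $\sigma_0,\dots,\sigma_{L-1}$ and features
$$\Phi_0(\mathbf x)=\mathbf x/\sqrt d,\qquad \Phi_{l+1}(\mathbf x)=\sigma_l\big(g(\Phi_l(\mathbf x)),\omega\big). \tag{1}$$
Here $g$ is the centered Gaussian linear functional with $\mathbb E\,g(v)g(v')=\langle v,v'\rangle$, and $\omega$ is an independent random parameter, such as a bias. We regard $\Phi_{l+1}(\mathbf x)$ as a vector in $L^2(g,\omega)$. The kernel $K_l(\mathbf x,\mathbf y)=\langle\Phi_l(\mathbf x),\Phi_l(\mathbf y)\rangle$ is the usual infinite-width kernel.

The network is *normalized* if each $\sigma_l(\cdot,\omega)$ is 1-Lipschitz and $\mathbb E\,\sigma_l(0,\omega)^2\le1$. This is only a choice of units. If the two bounds are instead $B_l\ge1$ and $B_l^2$, then dividing $\Phi_l$ by $B_0\cdots B_{l-1}$ gives a normalized network.

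The *margin* on a labeling $f$ with values $\pm1$ is
$$\sup_{\|\mathbf w\|\le1,\ b\in\mathbb R}\ \min_{\mathbf x}\ f(\mathbf x)\big(\langle\mathbf w,\Phi_L(\mathbf x)\rangle+b\big).$$

**Theorem 1.** *Let $\tau_L=2/(L+1)$ for $L\ne2$, and let $\tau_2=1/2$.*

*(a) There are absolute constants $C,c>0$ with the following property. For all $L,d\ge1$ and every normalized network of depth $L$, there is a distribution on $\{0,1\}^d$ with $\mathbb E\chi=0$ and*
$$\|\mathbb E\,\chi(\mathbf x)\Phi_L(\mathbf x)\|\le CL\exp(-c\,d^{\tau_L}). \tag{2}$$
*The margin on parity obeys the same bound.*

*(b) For every $L$ there is a constant $C_L$ such that, for all $d$, some normalized network of depth $L$ has margin at least $\exp(-C_L\,d^{\tau_L})$ on every labeling that depends only on $|\mathbf x|$.*

Table 1: At fixed depth, the best margin of a normalized network on parity is $\exp(-\Theta(d^{\tau_L}))$.

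| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\tau_L$ | 1 | 1/2 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |

The claim about the margin in (a) follows from eq. (2) by averaging over $\mathbf x$. Since the constants are absolute, a normalized network needs depth at least $(2-o(1))\log d/\log\log d$ to reach an inverse polynomial margin.

Eq. (2) also limits soft-margin SVMs. With $M$ examples and penalty $P$, the solution has $\|\mathbf w\|^2\le2PM$. Its expected hinge loss under the distribution in (a) is therefore at least $1-CL\sqrt{2PM}\exp(-c\,d^{\tau_L})$.

### 2.2. Radial geometry

Fix a normalized network and a number $\Lambda\ge\max\{\Lambda_0,\log(1+2L)\}$, where $\Lambda_0$ is a large absolute constant. In this section and the appendices, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

#### 2.2.1. The radial curve

We first add a little noise. Put $\eta=e^{-\Lambda}$. After each layer, append to the feature of $\mathbf x$ a vector $\eta\mathbf e_{\mathbf x}$, where the $\mathbf e_{\mathbf x}$ are orthonormal. Call the resulting features $\tilde\Phi_l$. Using the same $g$ and $\omega$ in both networks, the Lipschitz condition gives
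$$\|\tilde\Phi_l(\mathbf x)-\Phi_l(\mathbf x)\|\le l\eta,\qquad\|\tilde\Phi_l(\mathbf x)\|\le1+2l. \tag{3}$$

Now picture inputs of squared length $r\in I=[0.48,0.52]$ that share a component of squared length $1/3$ and are otherwise orthogonal. Their features have a shared part $\Psi_l(r)$ and a private part of squared length $p_l(r)$. Formally, set $\Psi_0=1/\sqrt3$ and $p_0(r)=r-1/3$. With $Z$ an independent standard normal variable, define
$$\Psi_{l+1}=\mathbb E_Z\,\sigma_l\big(g(\Psi_l)+\sqrt{p_l}\,Z,\omega\big),\qquad p_{l+1}=\eta^2+\mathbb E\operatorname{Var}_Z\sigma_l\big(g(\Psi_l)+\sqrt{p_l}\,Z,\omega\big). \tag{4}$$

Write $q_l=\|\Psi_l\|^2+p_l$, $u_l=\log q_l$ and $\vartheta_l=p_l/q_l$. Then $q_{l+1}=V_l(u_l)$ and $p_{l+1}=W_l(u_l,\vartheta_l)$, where
$$V_l(u)=\eta^2+\mathbb E\,\sigma_l(U,\omega)^2,\qquad W_l(u,\vartheta)=\eta^2+\tfrac12\mathbb E\big(\sigma_l(U,\omega)-\sigma_l(U',\omega)\big)^2. \tag{5}$$
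Here $U,U'$ are centered and jointly Gaussian, with variance $e^u$ and correlation $1-\vartheta$. Note that $q_l(|\mathbf x|/d)=\|\tilde\Phi_l(\mathbf x)\|^2$ when $|\mathbf x|/d\in I$, and that
$$e^{-2\Lambda}\le p_l\le q_l\le(1+2l)^2\le e^{2\Lambda}. \tag{6}$$

#### 2.2.2. One layer

We continue these functions to complex values of $r$, extending inner products bilinearly. All discs $D(a,w)$ in this variable have a real center $a$, radius $w$, and real diameter inside $I$. On such a disc, when the holomorphic extensions exist, put
$$\rho_l=\sup\frac{\|\Psi_l(\zeta)-\Psi_l(a)\|}{\sqrt{p_l(a)}},\qquad\beta_l=\sup\Big|\frac{p_l(\zeta)}{p_l(a)}-1\Big|,\qquad\alpha_l=\sup|u_l(\zeta)-u_l(a)|.$$
Layer $l$ is *controlled* on the disc if $\rho_l,\beta_l\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. In that case $q_l=\langle\Psi_l,\Psi_l\rangle+p_l$ also extends, and $\alpha_l\lesssim\rho_l+\beta_l$.

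To measure how strongly the next layer reacts to a change of length, define
$$h_{l,a}(s)=s+\log\frac{W_l(u_l(a)+s,\vartheta_l(a))}{W_l(u_l(a),\vartheta_l(a))},\qquad\kappa_l(a)=\max\{s\in[0,1]:h_{l,a}(s)\le1\}. \tag{7}$$

**Lemma 1.** *We always have $\kappa_l(a)\gtrsim1/\Lambda$. Suppose that layer $l$ is controlled on $D(a,w)$.*

*(i) The curve $\Psi_{l+1}$ extends holomorphically to the disc, with $\|\Psi_{l+1}\|\lesssim L$. If $\sqrt\Lambda\,\rho_l\le\varepsilon_0$, then $\rho_{l+1}\lesssim\sqrt\Lambda\,\rho_l+\beta_l$.*

*(ii) If $\alpha_l/\kappa_l(a)\le\varepsilon_0$, then $p_{l+1}$ extends holomorphically, and $\beta_{l+1}\lesssim\beta_l+\alpha_l/\kappa_l(a)$.*

The proof is in Appendix A. Together with the Schwarz lemma, it shows that shrinking the radius by a factor $C\Lambda$ brings one more layer under control. Layer 0 is controlled on a disc of constant radius, so
$$\text{layers }0,\dots,l\text{ are controlled on }D\big(\tfrac12,\ c^{\,l+1}\Lambda^{-l}\big). \tag{8}$$

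#### 2.2.3. Several layers

If we may also move the center, the average loss per layer drops from $\Lambda$ to $\sqrt\Lambda$.

**Lemma 2.** *If layer $l$ is controlled on a disc of radius $R$, then layers $l,l+1,l+2$ are controlled on some subdisc of radius $cR/\Lambda$.*

**Lemma 3.** *Layers $0,1,2,3$ are controlled on some disc of radius $c\Lambda^{-3/2}$.*

These are proved in Appendices B and C. Apply Lemma 2 repeatedly, starting from layer 0 or layer 3. This gives
$$\text{each layer }l\ne1\text{ is controlled on some disc of radius }c^{\,l+1}\Lambda^{-l/2}. \tag{9}$$

### 2.3. Margins on parity

**Lemma 4.** *Suppose that layer $L-1$ is controlled on $D(a,w)$, and let $m$ be an integer with $1\le m\le wd/8$. There is a distribution with $\mathbb E\chi=0$, supported on $ad\le|\mathbf x|\le ad+m+1$ and depending only on $d,a,m$, such that*
$$\|\mathbb E\,\chi(\mathbf x)\Phi_L(\mathbf x)\|\lesssim L\big(e^{-\Lambda}+2^{-m}+e^{-cd}\big).$$

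*Proof.* We first continue the noisy kernel analytically. Let $b_{l,j}(r)\in L^2(\omega)$ be $q_l(r)^{-j/2}$ times the $j$th orthonormal Hermite coefficient of $Z\mapsto\sigma_l(\sqrt{q_l(r)}Z,\omega)$. Define
$$G_0(r,r',z)=z,\qquad G_{l+1}(r,r',z)=\sum_{j\ge0}\langle b_{l,j}(r),b_{l,j}(r')\rangle\,G_l(r,r',z)^j.$$
Mehler's formula gives $G_l(r,r',1/3)=\langle\Psi_l(r),\Psi_l(r')\rangle$. It also gives
$$\langle\tilde\Phi_L(\mathbf x),\tilde\Phi_L(\mathbf y)\rangle=G_L\big(|\mathbf x|/d,\ |\mathbf y|/d,\ \mathbf x\cdot\mathbf y/d\big)$$
whenever the first two arguments lie in $I$ and the third is below $1/3$.

By the Schur product theorem, $G_L=\sum_j\langle F_j(r),F_j(r')\rangle z^j$ for some feature maps $F_j$. The series converges absolutely for $|z|\le1/3$, by positivity at $r=r'$ and Cauchy–Schwarz. The curve $F=\bigoplus_j3^{-j/2}F_j$ has the same inner products as $\Psi_L$. Hence $F=J\Psi_L$ for a linear contraction $J$, and
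$$G_L(r,r',z)=\Big\langle J\Psi_L(r),\ \bigoplus_j(3z)^j3^{-j/2}F_j(r')\Big\rangle.$$
By Lemma 1(i), this is holomorphic and $O(L^2)$ for $r\in D(a,w)$ and $|z|<1/3$.

Now choose disjoint sets $S,T$ of coordinates uniformly at random, with $|S|=\lceil ad\rceil$ and $|T|=m$. Let $\mathbf x$ be one on $S$, uniformly random on $T$, and zero elsewhere. Let $\mathbf y$ be an independent copy of $\mathbf x$.

Given $\mathbf y$, the variable $z_0=\sum_{i\in S}y_i/d$ has mean at most $0.52^2<0.28$. Hoeffding's inequality for sampling without replacement gives $z_0\le0.3$, except with probability $e^{-cd}$. Fix $S,T,\mathbf y$ with $z_0\le0.3$.

The function $G_L(\cdot,|\mathbf y|/d,\cdot)$ is holomorphic and $O(L^2)$ on the bidisc of radius $w/2$ about $(|S|/d,z_0)$. The bits in $T$ move each argument linearly, by at most $m/d\le w/8$. By Cauchy's estimate, the kernel is within $O(L^24^{-m})$ of a polynomial of degree less than $m$ in these bits. Such a polynomial is orthogonal to their parity. Therefore
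$$\|\mathbb E\chi\tilde\Phi_L\|^2=\mathbb E\,\chi(\mathbf x)\chi(\mathbf y)\langle\tilde\Phi_L(\mathbf x),\tilde\Phi_L(\mathbf y)\rangle\lesssim L^2(4^{-m}+e^{-cd}).$$
Eq. (3) removes the noise. ∎

*Proof of Theorem 1(a).* Put $\Lambda=c_1d^{\tau_L}$ for a small absolute constant $c_1$. If $\Lambda<\max\{\Lambda_0,\log(1+2L)\}$, then eq. (2) is trivial, because the features have diameter at most one.

Otherwise, for $L\ne2$, eq. (9) controls layer $L-1$ on a disc with
$$wd\ge c^Ld\,\Lambda^{-(L-1)/2}=c^Lc_1^{-(L+1)/2}\Lambda\ge16\Lambda.$$
For $L=2$, eq. (8) gives $wd\ge c^2d/\Lambda\ge16\Lambda$. In both cases, apply Lemma 4 with $m=\lceil\Lambda\rceil$. ∎

## 3. Constructions

We now prove Theorem 1(b). In sections 3 and 4, constants may depend on $L$. We first use activations that need not be Lipschitz and then clip them.

Write $i=|\mathbf x|$ and $j=|\mathbf y|$. The length of a feature depends only on $i$, and we denote it by $N_i$. The notation $K\succeq K'$ means that $K-K'$ is positive semidefinite. If $K\succeq K'\succeq0$, this order is preserved by entrywise power series with nonnegative coefficients.

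If $K\succeq\gamma^2\,\mathbf 1[i=j]$, then every labeling that depends only on $|\mathbf x|$ has margin at least $\gamma/\sqrt{d+1}$. With $n=\lceil d^{\tau_L}\rceil$, our aim is therefore
$$K_L\succeq e^{-O(n)}\,\mathbf 1[i=j]. \tag{10}$$

### 3.1. Arc-cosine layers

An arc-cosine layer of degree $n$ has activation $\sqrt{2/(2n-1)!!}\,\max(z,0)^n$. It maps a length $N$ to $N^n$ and a correlation $t$ to $A_n(t)$. The function $A_n$ is a power series with nonnegative coefficients. It satisfies $A_n(1)=1$ and $A_n'(1)=n^2/(2n-1)$ (Cho and Saul, 2011, eqs. 12–13). By convexity,
$$1-A_n(t)\le n(1-t)\qquad(0\le t\le1). \tag{11}$$
Thus log-lengths are multiplied by $n$, while small angles are multiplied by only $O(\sqrt n)$.

### 3.2. Output layers

We use Ingham's (1936) inequality. If real numbers $\mu_i$ satisfy $\mu_{i+1}-\mu_i\ge\delta$, then
$$\int_{-2\pi/\delta}^{2\pi/\delta}\cos\big(\xi(\mu_i-\mu_j)\big)\,d\xi\ \succeq\ \frac c\delta\,\mathbf 1[i=j]. \tag{12}$$

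**Lemma 5.** *Let $K^+$ be obtained from $K$ by one more layer.*

*(i) Suppose that $K\succeq\mu_i\mu_j$, where $\mu_{i+1}-\mu_i\ge\delta$ and $N_i^2-\mu_i^2\le s^2$ for some $s\ge\delta$. Then an activation with Lipschitz constant $O(1/\sqrt{s\delta})$ gives $K^+\succeq e^{-O(s/\delta)}\mathbf 1[i=j]$.*

*(ii) Suppose that $\log N_{i+1}-\log N_i\ge\delta$, with $\delta\le1$. Then an activation with Lipschitz constant $O(1/\delta)$ gives $K^+\succeq e^{-O(1/\delta)}(\min_iN_i^2)\,\mathbf 1[i=j]$.*

*Proof.* (i) Use $\cos(z/\sqrt{s\delta})+\sin(z/\sqrt{s\delta})$. Then
$$K^+=\exp\Big(-\frac{N_i^2+N_j^2-2K}{2s\delta}\Big)\ \succeq\ f_if_j\exp\Big(-\frac{(\mu_i-\mu_j)^2}{2s\delta}\Big),$$
where $f_i=\exp(-(N_i^2-\mu_i^2)/(2s\delta))\ge e^{-s/(2\delta)}$. The Gaussian kernel on the right has spectral density at least $\delta e^{-O(s/\delta)}$ on $|\xi|\le2\pi/\delta$. Apply eq. (12).

(ii) Use $\sqrt2\,|z|\cos(\xi\log|z|+\phi)$, with $\xi$ uniform on $[-2\pi/\delta,2\pi/\delta]$ and $\phi$ an independent uniform phase. Averaging the features over $g$ is an orthogonal projection. Since $\big|\mathbb E|Z|^{1+\mathrm i\xi}\big|^2=\xi/\sinh(\pi\xi/2)$, we obtain
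$$K^+\succeq N_iN_j\,\mathbb E_\xi\Big[\frac{\xi}{\sinh(\pi\xi/2)}\cos\big(\xi(\log N_i-\log N_j)\big)\Big].$$
Again apply eq. (12). ∎

### 3.3. Optimal networks

*Case $L=1$.* Projection on the all-ones direction gives $K_0\succeq(i/d)(j/d)$. Lemma 5(i), with $\delta=1/d$ and $s=1$, gives eq. (10).

*Case $L=2$.* Start with an arc-cosine layer of degree $n$ and a standard normal bias. The log-lengths become
$$y_i=\frac n2\log\Big(1+\frac id\Big)\in[0,n/2],\qquad y_{i+1}-y_i\ge\frac n{4d}.$$
Since $n^2\ge d$, Lemma 5(ii) applies with $\delta=1/(4n)$ and gives eq. (10).

*Case $L\ge3$.* Start with the same kind of first layer. For the second layer, put $\epsilon=1/(64dn^L)$ and use the activation
$$1+\epsilon\big(\log|z|-\mathbb E\log|Z|\big).$$
Its output has mean $1+\epsilon y_i$ and variance $\epsilon^2\pi^2/8$. The new lengths lie in $[1,1+2\epsilon n]$, with consecutive gaps at least $\epsilon n/(8d)$.

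Projecting on the constants gives $K_2\succeq N_iN_jT_{ij}$. Here $T$ is positive semidefinite and all its entries lie in $[1-2\epsilon^2,1]$.

Next apply $L-3$ arc-cosine layers of degree $n$. Each replaces $N_i$ by $N_i^n$ and $T_{ij}$ by $A_n(T_{ij})$. By eq. (11), at layer $L-1$ we have $K_{L-1}\succeq N_iN_jT_{ij}$ with
$$1\le N_i\le2,\qquad N_{i+1}-N_i\ge\frac{\epsilon n^{L-2}}{8d},\qquad0\le1-T_{ij}\le2\epsilon^2n^{L-3}.$$
Put $\mu_i=N_iT_{i0}$. Since $T_{ij}\succeq T_{i0}T_{j0}/T_{00}$ and $T_{00}\le1$, we have $K_{L-1}\succeq\mu_i\mu_j$. Also $0\le N_i-\mu_i\le4\epsilon^2n^{L-3}$. Hence
$$\mu_{i+1}-\mu_i\ge\delta:=\frac{\epsilon n^{L-2}}{16d},\qquad\frac{\sqrt{N_i^2-\mu_i^2}}{\delta}\le\frac{64\,d}{n^{(L-1)/2}}\le64n.$$
Lemma 5(i), with $s=64n\delta$, gives eq. (10).

### 3.4. Clipped activation functions

Every arc-cosine layer above has an input of variance $O(1)$. Replace that input $z$ by $\min(z,M\sqrt n)$. The activation then has Lipschitz constant and supremum $e^{O_M(n)}$. By Cauchy–Schwarz and the Gaussian tail bound, its output changes in $L^2$ by at most $e^{O(n)-cM^2n}$.

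The logarithmic layer has an input of variance at least one. Replace $|z|$ by $\max(|z|,e^{-Mn})$. The Lipschitz constant is then at most $e^{Mn}$, and the output changes in $L^2$ by $O(e^{-Mn/2})$. The output layers already have Lipschitz constants $e^{O(n)}$.

An error made at one layer is multiplied by at most the Lipschitz constants of the later layers. Choose the constants $M$ one at a time, from the last layer back to the first. The total error in $\Phi_L$ can then be made less than half the margin $e^{-O(n)}$ given by eq. (10).

Finally, all Lipschitz constants and values at the origin are $e^{O(n)}$, so normalization divides the margin by $e^{O(n)}$. This proves Theorem 1(b). ∎

## 4. Extensions

### 4.1. Adjacent depths

Theorem 1 separates every pair of adjacent depths except two and three. Restricting the Hamming weight gives a separation at every depth.

**Theorem 2.** *Fix $L\ge1$, and consider parity on the inputs with $\big||\mathbf x|-d/2\big|\le d^{2/(L+1)}$. For large $d$, some normalized network of depth $L+1$ has margin at least $\exp(-C_Ld^{1/(L+1)})$. Every normalized network of depth $L$ has margin at most $\exp(-c_Ld^{1/L})$.*

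*Proof.* Put $n=\lceil d^{1/(L+1)}\rceil$ and use $L$ arc-cosine layers of degree $n$. In the first, add a standard normal bias and multiply the input of the activation by $\sqrt{2/3}$. On the band, the log-lengths at layer $l$ are
$$\frac{n^l}2\log\Big(\frac23\Big(1+\frac id\Big)\Big)=O(n^{l+1-L}).$$
Thus all these layers have inputs of bounded variance. At layer $L$ the log-lengths are $O(n)$, with gaps at least $n^L/(4d)\ge1/(4n)$. Lemma 5(ii) and section 3.4 give the first claim.

For the second, take $\Lambda=c_1d^{1/L}$ with $c_1$ small. Eq. (8) controls layer $L-1$ on $D(1/2,w)$ with $wd\ge16\Lambda$. Apply Lemma 4 with $m=\lceil\Lambda\rceil$. Its distribution lies in the band, because $1/L\le2/(L+1)$. ∎

In other words, a margin of $1/N$ at depth $L+1$ can fall to $\exp(-c_L(\log N)^{1+1/L})$ at depth $L$. In this theorem the hard distribution does not depend on the network.

### 4.2. Tangent kernels

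Let $\dot K_{l+1}$ be obtained from $K_{l+1}$ by replacing $\sigma_l$ with $\sigma_l'$. The neural tangent kernel (Jacot et al., 2018) is given by $\Theta_0=K_0$ and $\Theta_{l+1}=K_{l+1}+\dot K_{l+1}\Theta_l$.

**Corollary.** *Suppose that all $\sigma_l$ and $\sigma_l'$ are $B$-Lipschitz, with mean square at most $B^2$ at the origin, where $B\ge2$. Then the margin of $\Theta_L$ on parity is at most $B^{C_L}\exp(-c\,d^{\tau_L})$.*

*Proof.* After division by powers of $B$, each $K_l$ and $\dot K_l$ is the kernel of a normalized network, and these networks share their hidden layers. The discs used in section 2 are nested, and each of the layers $0,\dots,L-1$ is controlled on one of them.

Thus the noisy versions of all these kernels are holomorphic and bounded on the same domain in the proof of Lemma 4. Their sums and products are too. That proof then gives $\mathbb E\,\chi(\mathbf x)\chi(\mathbf y)\Theta_L(\mathbf x,\mathbf y)\le B^{C_L}e^{-c\Lambda}$. The margin is at most the square root of this quantity. ∎

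## 5. Discussion

We have found the best margin on parity at every fixed depth, up to a constant in the exponent, for normalized Gaussian networks of infinite width. When inputs differ in length, no choice of Lipschitz activations can in general replace a layer at polynomial cost. The anisotropy of the arc-cosine metric already gives the optimal gain per layer.

The results have limits. The optimal activations depend on $d$. The bounds concern margins and predictors of bounded norm, so they do not exclude a classifier whose outputs are exponentially small but have the right signs. They also use Gaussian weights in an essential way, since parity can be easy with weights drawn from $\{\pm1\}$ (Abbe et al., 2024).

Two questions seem natural. Our proof uses the fact that each unit has a single Gaussian input, and we do not know the exponents for gated units or for narrow layers. We also do not know whether the gap in Theorem 2 is the largest possible between adjacent depths.

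## Appendix A. Derivation of the one-layer estimates

*Dependence on length.* Let $F$ be $V_l$, or $W_l(\cdot,\vartheta)$ with $0<\vartheta<2$. In either case, $F$ is the Gaussian expectation of a nonnegative function. Writing out the density gives
$$F(u)=e^{-ku}\int_0^\infty\exp(-te^{-u})\,d\nu(t),$$
where $\nu$ is a positive measure, $k=1/2$ for $V_l$, and $k=1$ for $W_l$.

Put $\lambda_F=(\log F)'+k$. Then $e^u\lambda_F(u)$ is the mean of $t$ under the probability measure proportional to the integrand. Hence
$$\lambda_F\ge0,\qquad e^u\lambda_F(u)\text{ is nondecreasing},\qquad\lambda_F(u)\lesssim\Lambda\ \text{ for }u\le3\Lambda. \tag{A.1}$$
The last claim follows from $\lambda_F(u)\lesssim\int_u^{u+1}\lambda_F$ and $\eta^2\le F(u)\lesssim1+e^u$.

The function $h_{l,a}(s)$ is the integral of such a $\lambda_F$ over $[u_l(a),u_l(a)+s]$. It is nondecreasing, and eq. (A.1) gives $h_{l,a}(s')\le e\,(s'/s)\,h_{l,a}(s)$ for $0<s'\le s\le1$. Thus $\kappa_l(a)\gtrsim1/\Lambda$. More generally, for $Q\ge1$,
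$$h_{l,a}(s)\le Q\quad\Longrightarrow\quad\kappa_l(a)\gtrsim\min(s,1)/Q. \tag{A.2}$$

*Complex lengths.* Let $u$ be real, let $|z-u|\le\delta\le1/10$, and put $u^*=u+2\delta$. Then $\operatorname{Re}e^{-z}\ge e^{-u^*}$. Let $\mathbb E^*$ refer to the above probability measure at $u^*$, and put $T=te^{-u^*}$. Differentiation under the integral gives
$$|F^{(j)}(z)|\lesssim F(u^*)\,\mathbb E^*(1+T^j),\qquad j=0,1,2. \tag{A.3}$$
Here $\mathbb E^*T=\lambda_F(u^*)$. Also $F(u^*)\le F(u)\exp(C\delta\lambda_F(u^*))$ by eq. (A.1). Therefore
$$|\log F(z)-\log F(u)|\lesssim\big(1+\lambda_F(u^*)\big)\,\delta, \tag{A.4}$$
provided that the right side is below a small absolute constant.

A better estimate holds if $u^*$ is a local maximum of $V_l$. The conditions $V_l'(u^*)=0$ and $V_l''(u^*)\le0$ then give $\mathbb E^*T=1/2$ and $\mathbb E^*T^2\le3/4$. Eq. (A.3) holds along the whole segment from $u^*$ to $z$. So for small $\delta$, Taylor's formula gives
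$$|\log V_l(z)-\log V_l(u^*)|\lesssim\delta^2. \tag{A.5}$$

*Dependence on angle.* The Hermite expansion gives
$$W_l(u,\vartheta)=\eta^2+\sum_{j\ge1}a_j(u)\big(1-(1-\vartheta)^j\big),\qquad a_j(u)\ge0.$$
On $(0,1]$, the function $W_l$ is therefore nondecreasing in $\vartheta$, while $W_l/\vartheta$ is nonincreasing. Hence
$$|\log W_l(u,\vartheta)-\log W_l(u,\vartheta')|\le|\log\vartheta-\log\vartheta'|. \tag{A.6}$$
For complex $\vartheta'$ with $|\vartheta'-\vartheta|\le\vartheta/2$, we have $|1-\vartheta'|<1$ and
$$|1-(1-\vartheta')^j|\le2\min(1,j\vartheta)\lesssim1-(1-\vartheta)^j.$$
Thus
$$|W_l(u,\vartheta')|\lesssim W_l(u,\vartheta). \tag{A.7}$$
Eqs. (A.1) and (A.6) also bound derivatives in the real variable $r$:
$$|u_{l+1}'|\lesssim\Lambda|u_l'|,\qquad|(\log\vartheta_{l+1})'|\le|(\log\vartheta_l)'|+C\Lambda|u_l'|. \tag{A.8}$$

*Proof of Lemma 1(i).* Fix $\zeta$ in the disc, and write
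$$p=p_l(a),\qquad b=p_l(\zeta)/p-1,\qquad X=g\big(\Psi_l(\zeta)-\Psi_l(a)\big)/\sqrt p.$$
The variable $X$ is complex Gaussian with $\mathbb E|X|^2\le\rho_l^2$. Put $Y=\sigma_l(g(\Psi_l(a))+\sqrt p\,Z,\omega)$, and define
$$\Psi_{l+1}(\zeta)=\mathbb E_Z[YR],\qquad R=(1+b)^{-1/2}\exp\Big(\frac{Z^2}2-\frac{(Z-X)^2}{2(1+b)}\Big).$$
For real $\zeta$, the factor $R$ is a ratio of Gaussian densities, so this agrees with eq. (4).

For $|b|\le1/10$, Gaussian integration gives $\mathbb E_ZR=1$ and $\mathbb E_Z|R|^2\lesssim e^{C|X|^2}$. It follows that
$$\mathbb E_Z|R-1|^2\lesssim(|b|^2+|X|^2)e^{C|X|^2}.$$
This is immediate for $|X|\ge1$, and for $|X|\le1$ it is the Schwarz lemma in $(b,X)$. Centering $Y$ and applying Cauchy–Schwarz, we get
$$|\Psi_{l+1}(\zeta)-\Psi_{l+1}(a)|^2\lesssim(\operatorname{Var}_ZY)\,(\beta_l^2+|X|^2)\,e^{C|X|^2}. \tag{A.9}$$

The Lipschitz condition gives $\operatorname{Var}_ZY\le p$. For small $\varepsilon_0$, the right side therefore has expectation $O(p)$, and $\|\Psi_{l+1}(\zeta)\|\lesssim L$. The extension is holomorphic for almost all $(g,\omega)$ and bounded in $L^2$, so it is holomorphic as a map into $L^2$.

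Now suppose that $\sqrt\Lambda\,\rho_l\le\varepsilon_0$. We have $\mathbb E\operatorname{Var}_ZY\le p_{l+1}(a)$. So the event $|X|^2\le32\Lambda\rho_l^2$ contributes $O\big(p_{l+1}(a)(\beta_l^2+\Lambda\rho_l^2)\big)$ to the expectation of eq. (A.9).

The complementary event has probability at most $4e^{-8\Lambda}$. By Cauchy–Schwarz, it contributes $O\big(pe^{-4\Lambda}(\beta_l^2+\rho_l^2)\big)$. Finally, $pe^{-4\Lambda}\le p_{l+1}(a)$ by eq. (6). ∎

*Proof of Lemma 1(ii).* We use Bernstein's classical argument for separately analytic functions. With $\kappa=\kappa_l(a)$, define on $[-1,1]^2$
$$f(x,y)=W_l\big(u_l(a)+\kappa x/20,\ \vartheta_l(a)(1+y/4)\big)\big/p_{l+1}(a).$$
Fix either variable in $[-1,1]$. Then $f$ is holomorphic and $O(1)$ in the other variable on the disc of radius 2. This follows from eq. (A.3) with $\delta=\kappa/10$, eq. (A.7), and $h_{l,a}(\kappa)\le1$.

That disc contains the Bernstein ellipse of parameter 3. Hence the double Chebyshev coefficients of $f$ satisfy
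$$|f_{jk}|\lesssim\min(3^{-j},3^{-k})\le3^{-(j+k)/2}.$$
On $|x|\le1/3$, the $j$th Chebyshev polynomial has modulus at most $1.4^j$, and $1.4<\sqrt3$. So $f$ extends to a bounded holomorphic function on the bidisc of radius $1/3$. By the Schwarz lemma, $|f(x,y)-1|\lesssim|x|+|y|$ there.

Substituting $u_l(\zeta)$ and $\vartheta_l(\zeta)$ corresponds to $x=O(\alpha_l/\kappa)$ and $y=O(\alpha_l+\beta_l)$. This proves the claim. ∎

## Appendix B. Derivation of the two-layer estimate

The idea is that $\log p_{l+1}$ has range $O(\Lambda)$, so it cannot rise steeply everywhere. If $\Delta=u_l(b)-u_l(a)\ge0$, then eq. (A.6) gives
$$0\le h_{l,a}(\Delta)\le\log\frac{p_{l+1}(b)}{p_{l+1}(a)}+\Delta+\Big|\log\frac{\vartheta_l(b)}{\vartheta_l(a)}\Big|. \tag{B.1}$$

**Lemma 6.** *Let $a_0,\dots,a_{\lceil\Lambda\rceil}$ be a monotone sequence in an interval where $\log\vartheta_l$ has total variation $O(\Lambda)$. Suppose that every $\Delta_j=u_l(a_{j+1})-u_l(a_j)$ is nonnegative. Then $\kappa_l(a_j)\gtrsim\Delta_j+1/\Lambda$ for at least nine tenths of the indices $j$.*

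*Proof.* Sum eq. (B.1) and use eq. (6). This gives $\sum_j\big(h_{l,a_j}(\Delta_j)+\Delta_j\big)=O(\Lambda)$. The terms are nonnegative, so nine tenths of them are $O(1)$. Apply eq. (A.2) and $\kappa_l\gtrsim1/\Lambda$. ∎

Below, $\varepsilon$ is a sufficiently small absolute constant, and implied constants do not depend on it.

**Lemma 7.** *Suppose that $u_l$ is holomorphic on $D(a_*,R)$, with $|u_l-u_l(a_*)|\le1$. Suppose also that $\log\vartheta_{l+1}$ has total variation $O(\Lambda)$ on $J=[a_*-R/2,\,a_*+R/2]$. Then there is $a\in J$ such that, on $D(a,\varepsilon R/\Lambda)$,*
$$\alpha_l/\kappa_l(a)\lesssim\varepsilon,\qquad\alpha_{l+1}/\kappa_{l+1}(a)\lesssim\varepsilon.$$

*Proof.* Rescale the variable so that $R=1$. Cauchy's estimate gives $|u_l'|,|u_l''|\lesssim1$ near $J$. So for every $a\in J$,
$$\alpha_l\lesssim\varepsilon\big(|u_l'(a)|+1/\Lambda\big)/\Lambda.$$
This proves the first inequality.

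Let $M$ be a large absolute constant. If $|u_l'(a)|\le M/\Lambda$ at some $a\in J$, then $\alpha_l\lesssim\varepsilon/\Lambda^2$ there. Eq. (A.4) gives $\alpha_{l+1}\lesssim\varepsilon/\Lambda$, and we are done.

Otherwise $u_l$ is monotone on $J$. Divide $J$ into $\lceil\Lambda\rceil$ equal cells, and list the grid points $a_j$ in the order in which $u_l$ increases. Let $\delta_j$ and $\Delta_j$ be the increments of $u_l$ and $u_{l+1}$ from $a_j$ to $a_{j+1}$.

For large $M$, the derivative $u_l'$ varies by at most a factor of two on each cell. At the center $a_j$ we therefore have $\alpha_l\lesssim\varepsilon\delta_j$, and $\delta_j\lesssim1/\Lambda$.

Write $u=u_l(a_j)$ and $\lambda=\lambda_{V_l}$. Since $2\alpha_l\le\delta_j/2$, eq. (A.1) gives
$$\delta_j\,\lambda(u+2\alpha_l)\lesssim\int_u^{u+\delta_j}\lambda=\Delta_j+\delta_j/2.$$
Eq. (A.4) now yields
$$\alpha_{l+1}\lesssim\varepsilon\big(\max(\Delta_j,0)+1/\Lambda\big).$$
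If some $\Delta_j$ is negative, choose that $a_j$. If none is, choose an $a_j$ supplied by Lemma 6 for layer $l+1$. ∎

*Proof of Lemma 2.* Cauchy's estimate gives $|u_l'|,|(\log\vartheta_l)'|\lesssim1/R$ on the middle half of the diameter. By eq. (A.8), Lemma 7 applies. On the disc that it supplies, Cauchy's estimate also gives $\rho_l,\beta_l\lesssim\varepsilon/\Lambda$. Two applications of Lemma 1 give
$$\rho_{l+1}\lesssim\varepsilon/\sqrt\Lambda,\qquad\beta_{l+1}\lesssim\varepsilon,\qquad\rho_{l+2}\lesssim\varepsilon,\qquad\beta_{l+2}\lesssim\varepsilon.$$
For small $\varepsilon$, all three layers are controlled. ∎

## Appendix C. Derivation of the three-layer estimate

To prove Lemma 3, it suffices to find a disc $D(a,w)$ with $w\asymp\varepsilon\Lambda^{-3/2}$ on which
$$\alpha_1/\kappa_1(a)\lesssim\varepsilon,\qquad\alpha_2/\kappa_2(a)\lesssim\varepsilon. \tag{C.1}$$
Indeed, $\rho_0=0$ and $\alpha_0,\beta_0\lesssim w$. Lemma 1 then gives, in turn,
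$$\rho_1\lesssim w,\quad\beta_1\lesssim\varepsilon/\sqrt\Lambda;\qquad\rho_2\lesssim\varepsilon/\sqrt\Lambda,\quad\beta_2\lesssim\varepsilon;\qquad\rho_3,\beta_3\lesssim\varepsilon.$$

Put $\lambda_0(r)=\lambda_{V_0}(\log r)$. Then $ru_1'(r)=\lambda_0(r)-1/2$, and $r\lambda_0(r)$ is nondecreasing.

*Case 1: $\lambda_0(1/2)\le\sqrt\Lambda$.* Then $\lambda_0\lesssim\sqrt\Lambda$ on $[0.49,0.5]$. By eq. (A.4), $u_1$ is holomorphic and varies by at most one on $D(0.495,c/\sqrt\Lambda)$. On the diameter of this disc, eq. (A.8) gives $|(\log\vartheta_2)'|\lesssim\Lambda^{3/2}$. Thus Lemma 7 applies with $l=1$ and gives eq. (C.1).

*Case 2: $\lambda_0(1/2)>\sqrt\Lambda$.* On $[0.5,0.51]$ we now have $u_1'\asymp\lambda_0$ and $\sqrt\Lambda\le u_1'\lesssim\Lambda$. We take $w=\varepsilon\Lambda^{-3/2}$ and choose the center in stages.

*Choice of a block.* By eqs. (A.1), (A.6) and (A.8), the functions $\log p_2(r)+C\Lambda r$ and $u_2(r)+C\Lambda r$ are nondecreasing on this interval. By eq. (6), each increases by $O(\Lambda)$. In particular, $\log\vartheta_2=\log p_2-u_2$ has total variation $O(\Lambda)$. The nondecreasing function $\log(r\lambda_0(r))$ increases by $O(\log\Lambda)$.

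Divide the interval into $\lfloor\sqrt\Lambda/1000\rfloor$ equal blocks. On some block, the first two functions increase by $O(\sqrt\Lambda)$ and $\lambda_0$ varies by a bounded factor.

Let $[y,y+4H]$ be the image of this block under $u_1$. Write $v=\log V_1$ and $\lambda_1=\lambda_{V_1}=v'+1/2$. Then
$$2\le H\lesssim\sqrt\Lambda,\qquad\lambda_0\asymp H\sqrt\Lambda\ \text{ on the block},\qquad\int_y^{y+4H}\lambda_1\lesssim\sqrt\Lambda. \tag{C.2}$$

Consider any center $a$ with $u_1(a)\in[y+H/2,\,y+3H]$. Apply eq. (B.1) with $b$ the right end of the block. Each of its three terms is at most $O(\sqrt\Lambda)$, and $\Delta\ge1$. So $\kappa_1(a)\gtrsim1/\sqrt\Lambda$ by eq. (A.2).

Since $b-a\gtrsim1/\sqrt\Lambda$, eqs. (A.4) and (C.2) give
$$\alpha_1\le\delta:=C\varepsilon H/\Lambda\lesssim\varepsilon/\sqrt\Lambda.$$
The first inequality in eq. (C.1) thus holds for all these centers. It remains to pick one that satisfies the second.

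*A local maximum.* Suppose that $v$ has a local maximum at some $u^*\in(y+H,\,y+3H)$. Choose $a$ with $u_1(a)=u^*-2\delta$. Eq. (A.5) gives $\alpha_2\lesssim\delta^2\lesssim\varepsilon/\Lambda$, which suffices.

*No local maximum.* In this case $v$ is monotone on $[y+H,\,y+2H]$ or on $[y+2H,\,y+3H]$. Divide that interval into $\lceil\Lambda\rceil$ cells of length $t\asymp H/\Lambda$. List the grid points $y_j=u_1(a_j)$ in the order in which $v$ increases, and put $\Delta_j=v(y_{j+1})-v(y_j)$. By Lemma 6,
$$\kappa_2(a_j)\gtrsim\Delta_j+1/\Lambda \tag{C.3}$$
for nine tenths of the indices.

Put $S=\sqrt\Lambda/H\gtrsim1$. Eqs. (A.1) and (C.2) give
$$\sum_j\lambda_1(y_j+\tfrac12)\lesssim\sum_j\int_{y_j+1/2}^{y_j+1}\lambda_1\lesssim\frac{\sqrt\Lambda}t\lesssim\Lambda S.$$
Hence some index $j$ satisfies both eq. (C.3) and $\lambda_1(y_j+1/2)\lesssim S$. Choose $a=a_j$.

By eqs. (A.1) and (A.4), $v$ is holomorphic with bounded oscillation on the disc of radius $c/S$ about $y_j$. So $|v''|\lesssim S^2$ on the disc of half that radius. Both $t$ and $\delta$ are smaller than this half radius, because $St\asymp1/\sqrt\Lambda$.

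Taylor's formula gives $|v'(y_j)|\le\Delta_j/t+CS^2t$. Since $\delta\lesssim\varepsilon t$, we conclude that
$$\alpha_2\lesssim\varepsilon\big(\Delta_j+S^2t^2\big)\lesssim\varepsilon\big(\Delta_j+1/\Lambda\big).$$
Together with eq. (C.3), this proves eq. (C.1). ∎
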